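# The Exact Price of an Unknown Budget in Online Learning with Corrupted Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with $K$ experts when an adversary may alter the observed losses of each expert by a total of $C$, and the learner is charged the true losses. When some expert has zero true loss, the best known risk bound for unknown $C$ is $O(C\log C\log K)$, and it was open whether the factor $\log C$ is needed. We show that it can be reduced but not removed. For $C\le e^{\sqrt K}$, the optimal adaptive risk is
$$\Theta\left(C\log K\left(1+\frac{\log C}{\log\log K+\log\log C}\right)\right).$$
We determine the order for all other $K$ and $C$ as well, and the leading constant as $K\to\infty$ outside a sequence of transition windows. The upper bound is attained by Follow the Perturbed Leader with an explicit schedule of learning rates. The lower bound holds for every learner. When the best expert has true loss $L^*>0$, we obtain regret $O(\sqrt{L^*\log K}+(C+1)\log(e+C)\log K)$ without knowing $C$ or $L^*$, and we prove that the full factor $\log C$ is then necessary.

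## 1 Introduction

In prediction with expert advice (Cesa-Bianchi & Lugosi, 2006), a learner moves its weight towards experts with a good record. If the record can be falsified, concentrating on a few experts is dangerous, because each of them may be hiding losses. How much caution is appropriate depends on how much can be hidden, and the learner rarely knows this.

Papagiannis et al. (2025) formalized this problem. The true and observed losses of each expert differ by at most $C$ in total, one expert has zero true loss, and the *risk* is the learner's cumulative true loss. They proved that the minimax risk is $\Theta(C\log K)$ for known $C$, and they gave the bound $O(C^2+C\log K)$ for unknown $C$.

The closest work to ours is Anonymous (2026); see also Sima et al. (2026). Its Theorem 3 improves the bound for unknown $C$ to
$$O\big((C+1)\log(e+C)\log K\big) \tag{1}$$
by restarting the Exponentially Weighted Average (EWA) algorithm on a doubling schedule. Its authors suspect that the factor $\log(e+C)$ comes from their analysis, and leave its removal open. The only lower bound in that work that holds for all learners is $\Omega(C\log K)$. This leads to the following question.

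> *What is the smallest risk that one learner can guarantee for all budgets at once?*

**Summary of results.** Let $\rho_K^*(C)$ be the infimum of all $\rho$ for which a single learner has risk at most $\rho(c+1)$ under every budget $c\in\{0,\dots,C\}$. For a known budget, the corresponding ratio is of order $\log K$. Put
$$\mu=\mu(K,C):=\frac{\ln(C+1)}{\ln\big(e\cdot\ln(eK)\cdot(1+\ln(C+1))\big)}. \tag{2}$$
Our main result (Theorem 3 and Corollary 1) shows that for all $K\ge2$ and all integers $C\ge0$,
$$\rho_K^*(C)=\Theta\left(m\ln\frac{eK}{m}\right),\qquad m=\min\{K,1+\mu\}, \tag{3}$$
with absolute constants. One algorithm, which is given only $K$ and takes $O(K)$ time per round, attains this for all $C$ simultaneously. The result also identifies the leading constant. If $K\to\infty$, $\mu\to\infty$ and $\ln C=K^{o(1)}$, then
$$\rho^*_K(C)=(1+o(1))\,\frac{\ln K\,\ln C}{\ln\ln K+\ln\ln C}. \tag{4}$$
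Thus (1) can be improved by an unbounded factor, while $O((C+1)\log K)$ is impossible. Every learner with a $\tilde O(C\log K)$ guarantee has risk $\Omega((C+1)\rho_K^*(C))$ at *each* integer budget $C$ (Corollary 2).

We then allow the best expert to have true loss $L^*>0$. The regret bounds of Anonymous (2026, Theorems 4 and 5) contain the term $\sqrt{CL^*\log K}$ for known $C$ and the term $C\sqrt{L^*}$ for unknown $C$. Theorem 4 removes both products. It gives regret $O(\sqrt{L^*\log K}+(C+1)\log K)$ for known $C$. For unknown $C$, only the second term is multiplied by $\log(e+C)$. Theorem 5 shows that this factor is necessary.

**Highlights.** Our results:

(i) replace (1) by the optimal rate for every $K$ and $C$;

(ii) show that ignorance of the budget has an unbounded price for every learner, even with binary losses;

(iii) separate the realizable problem, where this price grows like $\log C/(\log\log K+\log\log C)$, from the non-realizable one, where it grows like $\log C$.

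### 1.1 Other related works

Amir et al. (2020) and Ito (2021) study stochastic experts with one corruption budget shared by all experts. A shared budget changes any learner's loss by at most that budget. Separate budgets can change it by $K$ times as much.

Follow the Perturbed Leader (FPL) is due to Hannan (1957) and Kalai & Vempala (2005). Hutter & Poland (2005) analyze it with varying rates, and Lemma 2 below is a standard bound of this kind. Two ideas in Section 3.1 come from Anonymous (2026, Theorem 1): bounding the effect of corruption by the sum of the experts' largest probabilities, and sorting the experts by the times at which these are attained. Our lower bound refines the halving construction used for known budgets (Papagiannis et al., 2025; Anonymous, 2026, Lemma 2), and forces the learner through it many times.

Asi et al. (2026) obtain regret $\tilde O(\sqrt T)$ while following only $\operatorname{polylog}(K,T)$ distinct experts. Their model has no corruption, but their theorem and inequality (5) below imply regret $\tilde O(\sqrt T)+C\operatorname{polylog}(K,T)$ in ours. Section 3.4 shares their principle that an advantage over the experts can be spent on reacting more slowly. Its bounds have no dependence on $T$ and have sharp logarithmic factors. The algorithm there uses a self-confident rate in the style of Auer et al. (2002). Its penalties resemble the corrections that Agarwal et al. (2017) and Foster et al. (2020) apply when a probability reaches a new minimum.

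## 2 Problem formulation and preliminaries

There are $K\ge2$ experts. An *instance* is a finite sequence of true losses $\ell_t\in[0,1]^K$ and noisy losses $\tilde\ell_t\in[0,1]^K$, for $t=1,\dots,T$. In round $t$, the learner chooses a distribution $p_t$ on $[K]$ as a function of $\tilde\ell_1,\dots,\tilde\ell_{t-1}$, pays $\langle p_t,\ell_t\rangle$, and observes $\tilde\ell_t$. For a learner with internal randomness, $p_t$ is the law of its choice when it is fed this history. The two assumptions of the model are:

**(A1)** Some expert has true loss zero in every round.

**(A2)** Every expert $k$ satisfies $\sum_t|\ell_t[k]-\tilde\ell_t[k]|\le C$.

For a given learner, $\mathsf{risk}(C)$ is the supremum of $\sum_t\langle p_t,\ell_t\rangle$ over instances of any length satisfying (A1) and (A2). For an integer $C\ge0$, define
$$\rho^*_K(C):=\inf_{\text{learners}}\ \max_{c\in\{0,\dots,C\}}\frac{\mathsf{risk}(c)}{c+1}.$$
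The learner in this infimum may depend on the upper limit $C$. Our algorithm does not.

Write $\tilde L_t=\sum_{s\le t}\tilde\ell_s$ and $\tilde L_t^*=\min_k\tilde L_t[k]$. Under (A1) and (A2), we have $\tilde L_t^*\le C$. Under (A2) alone,
$$\sum_t\langle p_t,\ell_t\rangle\le\underbrace{\sum_t\langle p_t,\tilde\ell_t\rangle}_{\text{noisy risk}}+C\underbrace{\sum_{k}\max_t p_t[k]}_{\text{peak mass}}. \tag{5}$$

**Harmonic sums.** Let $H(n)=\sum_{i=1}^n1/i$, with $H(0)=0$. Extend $H$ to $[0,\infty)$ by linear interpolation, so that it is increasing and concave. For real $m\ge1$, set
$$G_K(m):=m\,H(K/m).$$

**Lemma 1.** *The function $G_K$ has the following properties.*

*(a) $G_K(m)$ is nondecreasing and $G_K(m)/m$ is nonincreasing. Moreover, $G_K(1)=H(K)\ge3/2$, and $G_K(m)=K$ for $m\ge K$.*

*(b) For $1\le m\le K$, we have $\frac m2\ln\frac{eK}m\le G_K(m)\le m\ln\frac{eK}m$.*

*(c) If nonnegative integers $n_1,\dots,n_m$ sum to $K$, then $\sum_jH(n_j)\le G_K(m)$. Equality holds when any two of them differ by at most one.*

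*Proof.* Part (a) follows from monotonicity and concavity of $H$, and from $H(x)=x$ on $[0,1]$. Part (b) follows from $\max\{1,\ln x\}\le H(x)\le1+\ln x$ for $x\ge1$. Part (c) is Jensen's inequality, which is an equality on each linear piece of $H$. □

**Follow the Perturbed Leader.** Let $Z_1,\dots,Z_K$ be independent exponential variables of mean one. For $\eta>0$ and $L\in[0,\infty)^K$, let $P_\eta(L)$ be the law of $\arg\min_k(L[k]-Z_k/\eta)$. FPL with rate $\eta$ plays $p_t=P_\eta(\tilde L_{t-1})$.

Put $w_k=e^{-\eta L[k]}$. The chosen expert minimizes $e^{-Z_k}/w_k$, and this variable is uniform on $[0,1/w_k]$. Hence
$$P_\eta(L)[k]=\int_0^\infty w_k\,\mathbf 1\{xw_k<1\}\prod_{i\ne k}(1-xw_i)_+\,dx. \tag{6}$$
The next lemma is proved in Appendix A.

**Lemma 2 (Noisy risk of FPL).** *Suppose that $p_t=P_\eta(\tilde L_{t-1})$ on an interval $I$ of rounds, over which $\tilde L^*$ increases by $D$. Then*
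$$\sum_{t\in I}\langle p_t,\tilde\ell_t\rangle\le(1+\eta)\left(D+\frac{H(K)}\eta\right).$$

## 3 Main results

We first bound the peak mass at a fixed learning rate. We then prove a lower bound for all learners, and give a schedule of rates that meets it.

### 3.1 A sharp analysis of the FPL algorithm

The following bound holds for every subset of the experts. This will let us count each expert only once when several rates are used.

**Theorem 1.** *Suppose that $p_t=P_\eta(\tilde L_{t-1})$ and $\tilde L^*_{t-1}\le B$ for all $t$ in a nonempty interval $I$. Then every $S\subseteq[K]$ satisfies*
$$\sum_{k\in S}\max_{t\in I}p_t[k]\le H(|S|)+\eta B.$$

*Proof.* Let $t_k\in I$ maximize $p_t[k]$. Relabel the experts so that $S=\{1,\dots,n\}$ and $t_1\le\dots\le t_n$. Define
$$w_k^t=e^{-\eta\tilde L_{t-1}[k]},\qquad f_k(x)=\min\{1,xw_k^{t_k}\}.$$
At each $t\in I$ some weight is at least $e^{-\eta B}$, so the integrand in (6) vanishes for $x>e^{\eta B}$.

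Weights do not increase with time. For $k<i\le n$ we therefore have $(1-xw_i^{t_k})_+\le1-f_i(x)$. Bounding the other factors of the product in (6) by one gives
$$p_{t_k}[k]\le\int_0^{e^{\eta B}}f_k(x)\prod_{i=k+1}^n(1-f_i(x))\,\frac{dx}x.$$
The sum of these integrands over $k$ telescopes. Since $f_i(x)\le x$, we obtain
$$\begin{aligned}
\sum_{k=1}^np_{t_k}[k]&\le\int_0^{e^{\eta B}}\Big(1-\prod_{i=1}^n(1-f_i(x))\Big)\frac{dx}x\\
&\le\int_0^1\frac{1-(1-x)^n}{x}\,dx+\int_1^{e^{\eta B}}\frac{dx}x=H(n)+\eta B.
\end{aligned}$$
The last step uses $(1-(1-x)^n)/x=\sum_{i=0}^{n-1}(1-x)^i$. □

### 3.2 Fundamental limits of all learners

A learner that performs well for small budgets must eventually trust any group of experts that keeps outperforming the rest. Once it does, the adversary spends that group's budgets and moves to a fresh group. The fresh group has accumulated noisy loss in the meantime, so the learner can wait longer before trusting it. The next theorem counts how often this can be repeated.

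**Theorem 2.** *Let $C\ge0$ be an integer, and suppose that a learner satisfies $\mathsf{risk}(c)\le\rho(c+1)$ for all $c\in\{0,\dots,C\}$. Let $\delta\in(0,1/2]$, and let $m\ge1$ be an integer with*
$$(1+\rho/\delta)^{m-1}\le C+1.$$
*Then*
$$\mathsf{risk}(C)\ge(1-\delta)^2(C+1)\big(G_K(m)-1\big).$$
*This is witnessed by an instance with binary losses and at most $(C+1)(G_K(m)+\rho+1)/\delta$ rounds.*

*Proof.* Since $G_K$ is constant on $[K,\infty)$, we may assume $m\le K$.

**Construction.** We describe the construction with a parameter $q\in(0,1)$, because it is used again in Section 3.4. Split the experts into groups $E_1,\dots,E_m$ whose sizes differ by at most one. There are $m$ phases, and phase $j$ starts with the *active set* $A=E_j$. In each round, compute the learner's $p_t$ from the noisy losses already defined, and write $p_t[A]=\sum_{k\in A}p_t[k]$.

- If $p_t[A]<q$, the round is a *pressure round*. Its noisy loss is zero on $A$ and one elsewhere.
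- Otherwise the round is *quiet*. Successive quiet rounds are collected into *blocks* of $C+1$, which may be interrupted by pressure rounds. In the first $C$ rounds of a block, all noisy losses are zero. In the last round, let $F$ consist of the $\lceil\delta|A|\rceil$ members of $A$ with the largest total probability over the block's $C+1$ rounds. The noisy loss is one on $F$ and zero elsewhere, and $F$ is removed from $A$.

A phase $j<m$ ends when $A$ is empty. Phase $m$ ends as soon as $|A|=1$, and we call the remaining expert $k^*$. This size cannot be skipped, because $\lceil\delta n\rceil\le n-1$ for $n\ge2$.

Let $\ell'$ be obtained from $\tilde\ell$ by giving each removed expert loss one in the first $C$ rounds of the block that removes it. These sequences depend on the learner's strategy but not on its random draws.

**Properties of the construction.** Let $N_j$ be the number of pressure rounds in phases $1,\dots,j$, with $N_0=0$.

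(P1) Throughout phase $j$, every active expert has cumulative noisy loss $N_{j-1}$.

(P2) There are at most $G_K(m)/\delta$ blocks.

(P3) If all phases end, the learner's $\ell'$-loss on quiet rounds is at least $q(1-\delta)(C+1)(G_K(m)-1)$.

For (P1), an active expert has received noisy loss exactly in the pressure rounds of earlier phases.

For the other two properties, consider a block with $|A|=n$, and put $r=\lceil\delta n\rceil$. Then
$$\delta\le\frac rn\le H(n)-H(n-r)\le\frac r{n-r+1}\le\frac r{(1-\delta)n}. \tag{7}$$
The sequence of sizes of $A$ does not depend on the learner. By Lemma 1(c), the differences $H(n)-H(n-r)$ along the full sequence sum to $G_K(m)-1$. This proves (P2).

The active set has total probability at least $q(C+1)$ over the block, so $F$ has total probability at least $q(C+1)r/n$. Members of $F$ have $\ell'$-loss one in every round of the block. Summing over blocks and using (7) proves (P3).

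**Bounding the pressure rounds.** Take $q=1-\delta$. We show by induction on $j\le m$ that phase $j$ ends and that
$$N_j+1\le(1+\rho/\delta)^j. \tag{8}$$
The induction hypothesis gives $N_{j-1}\le C$. Stop the sequence after the $n$-th pressure round of phase $j$, and choose an expert $k$ that is still active. Consider the instance in which $k$ has true loss zero and all other true losses equal the noisy ones. By (P1), it satisfies (A1) and (A2) with budget $N_{j-1}$.

Expert $k$ has been active throughout phase $j$. Each of the $n$ pressure rounds of this phase therefore costs the learner more than $\delta$ in true loss. Hence $n\delta\le\rho(N_{j-1}+1)$. Together with (P2), this shows that the phase ends, and (8) follows.

**Deriving the lower bound.** Use the complete noisy sequence. Let the true losses be $\ell'$, except that $k^*$ has true loss zero throughout. Each removed expert is corrupted by exactly $C$, and $k^*$ is corrupted by $N_{m-1}\le C$. Thus (A1) and (A2) hold.

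On quiet rounds the true losses agree with $\ell'$, so (P3) gives the claimed risk. By (P2) and (8), the number of rounds is at most $(C+1)G_K(m)/\delta+(C+1)(1+\rho/\delta)$. □

**Remark 1 (Knowing the horizon does not help).** All instances in the proof can be padded with zero losses. The theorem therefore also applies to a fixed, known horizon that exceeds the stated length.

### 3.3 Achieving the optimal risk for unknown C

Theorem 2 suggests that a learner aiming at the ratio $\rho$ should multiply its guess of the budget by nearly $\rho$ at each revision. Algorithm 1 uses a multiplier slightly below $j\ln K$ at the $j$-th revision. Define
$$h=\ln(eK),\qquad y=\ln(eh),\qquad \bar\jmath=\min\{j,K\},\qquad y_j=\ln(eh\bar\jmath).$$
Starting from $B_0=1$, set for $j\ge1$
$$b_j=\frac{32\,\bar\jmath\,h}{y_j^4},\qquad B_j=b_jB_{j-1},\qquad\eta_j=\frac{y_j^2}{\bar\jmath\,B_{j-1}}. \tag{9}$$
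We have $b_j=32e^{y_j-1}/y_j^4$, and $e^x/x^r$ is minimized over $x>0$ at $x=r$. Taking $r=4$ and $r=5$ gives
$$b_j\ge2\qquad\text{and}\qquad b_j\ge y_j/2. \tag{10}$$

> **Algorithm 1: FPL with growing epochs**
>
> **Input:** the number of experts $K$.
>
> For $t=1,2,\dots$:
> 1. Find the index $j$ with $B_{j-1}\le1+\tilde L^*_{t-1}<B_j$.
> 2. Draw independent exponential variables $Z_1,\dots,Z_K$ of mean one.
> 3. Follow the expert minimizing $\tilde L_{t-1}[k]-Z_k/\eta_j$.
> 4. Observe $\tilde\ell_t$ and update $\tilde L_t$.

We can now state the main theorem. Recall $\mu$ from (2).

**Theorem 3.** *There are numbers $\gamma_K\ge1$, depending only on $K$ and tending to $1$ as $K\to\infty$, such that the following hold for every $K\ge2$.*

*(a) For all real $C\ge0$ simultaneously, Algorithm 1 satisfies*
$$\mathsf{risk}(C)\le\gamma_K\,(C+1)\,G_K\big(1+\lfloor\gamma_K\mu\rfloor\big).$$

*(b) For every integer $C\ge0$,*
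$$\gamma_K^{-1}\,G_K\big(1+\lfloor\mu/\gamma_K\rfloor\big)\le\rho_K^*(C)\le\gamma_K\,G_K\big(1+\lfloor\gamma_K\mu\rfloor\big).$$

*Proof.* Write $z=\ln(C+1)$ and $\Lambda=\ln(eh(1+z))$, so that $\mu=z/\Lambda$. Note that $\Lambda\ge y>1$. The function $\mu$ is increasing in $z$, because $\Lambda>z/(1+z)$.

Let *epoch $j$* be the interval of rounds, possibly empty, in which Algorithm 1 uses index $j$. Since $\tilde L_t^*\le C$, every index used is at most
$$M:=\max\{j\ge1:B_{j-1}\le C+1\}.$$
Put $G=G_K(M)$ and $h_j=\ln(eK/\bar\jmath)\ge1$. We have $h=h_j+\ln\bar\jmath\le h_jy_j$ and $y_j\ge y$. For $j\le M$, (9) and Lemma 1 then give
$$\eta_jB_j=\frac{32h}{y_j^2}\le\frac{32h_j}y,\qquad\frac{H(K)}{\eta_j}\le\frac{\bar\jmath\,h_jB_{j-1}}y\le\frac{2GB_{j-1}}y. \tag{11}$$
We also have $G\ge H(K)\ge h/2\ge y/2$.

**Peak mass.** If $M\ge K$, the peak mass is at most $K=G$. Suppose that $M<K$. Assign each expert to one epoch in which its probability is largest, and let $S_j$ be the set assigned to epoch $j$. Theorem 1, Lemma 1(c) and (11) give
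$$\sum_k\max_tp_t[k]\le\sum_{j=1}^M\big(H(|S_j|)+\eta_jB_j\big)\le G+\frac{32}y\sum_{j=1}^Mh_j.$$
From $M!\ge(M/e)^M$ we get $\sum_{j\le M}h_j\le M(h_M+1)\le2Mh_M\le4G$. In both cases,
$$\sum_k\max_tp_t[k]\le(1+128/y)\,G. \tag{12}$$

**Noisy risk.** Let $D_j$ be the increase of $\tilde L^*$ over epoch $j$. One round increases $\tilde L^*$ by at most one, so $D_j\le B_j$. By Lemma 2, the noisy risk is at most
$$\sum_{j=1}^M\left(D_j+\eta_jB_j+\frac{H(K)}{\eta_j}+H(K)\right).$$
We bound the four sums in turn.

- The first is at most $C\le2CG/y$.
- By (10), $M\le2^{M-1}\le C+1$. The second is therefore at most $32Mh/y\le64(C+1)G/y$.
- By (10), $\sum_{j\le M}B_{j-1}\le2(C+1)$. The third is therefore at most $4(C+1)G/y$.
- If $M\ge2$, then $C+1\ge b_12^{M-2}\ge(M-1)y/2$. For every $M\ge1$, the fourth is therefore at most $G+2(C+1)G/y$.

The noisy risk is thus at most $G+72(C+1)G/y$. Combining this with (5) and (12) yields
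$$\mathsf{risk}(C)\le(1+200/y)\,(C+1)\,G_K(M). \tag{13}$$

**Number of epochs.** Let $n=\min\{M,K\}-1$, so that $G_K(M)=G_K(n+1)$. Suppose that $n\ge1$. Using $n!\ge(n/e)^n$ and $\ln32>2$, we get
$$z\ge\ln B_n\ge n\ln(32h)+\ln n!-4n\ln y_n\ge n(y_n-4\ln y_n).$$
By (10), also $z\ge n\ln2$. Thus $z\ge nw$, where $w=\max\{y_n-4\ln y_n,\ln2\}\le y_n$. Since $\mu$ is increasing in $z$,
$$\mu\ge\frac{nw}{\ln(eh(1+ny_n))}\ge n\,\psi(y_n),\qquad\psi(x):=\frac{\max\{x-4\ln x,\ln2\}}{x+\ln(1+x)}.$$
The function $\psi$ is positive and continuous on $[1,\infty)$, and tends to $1$ at infinity. Hence $\psi_K:=\inf_{x\ge y}\psi(x)$ is positive and tends to $1$ as $K\to\infty$.

We have shown that $n\le\lfloor\mu/\psi_K\rfloor$, which also holds when $n=0$. By (13), part (a) holds whenever $\gamma_K\ge\max\{1+200/y,1/\psi_K\}$. The upper bound in (b) follows because $\mu$ is increasing in $C$.

**Lower bound.** Fix a learner and let $\rho=\max_{c\in\{0,\dots,C\}}\mathsf{risk}(c)/(c+1)$. Set
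$$\delta=\frac1{2y},\qquad\kappa=1+\frac{\ln(2y)}y,\qquad m=1+\lfloor\mu/\kappa\rfloor.$$
We claim that
$$\rho\ge(1-\delta)^2\big(1-1/H(K)\big)\,G_K(m). \tag{14}$$
This is clear if $\rho\ge G_K(m)$. Otherwise $\rho<mh\le(1+z)h$, and so
$$\ln(1+\rho/\delta)\le\ln\big(3yh(1+z)\big)\le\Lambda+\ln(2y)\le\kappa\Lambda.$$
It follows that $(m-1)\ln(1+\rho/\delta)\le\mu\Lambda=z$. Theorem 2 now gives $\rho\ge(1-\delta)^2(G_K(m)-1)$. This implies (14), since $G_K(m)\ge H(K)$.

Finally, let $\gamma_K$ be the largest of $1+200/y$, $1/\psi_K$, $\kappa$ and $(1-\delta)^{-2}(1-1/H(K))^{-1}$. Each of these is finite for $K\ge2$ and tends to $1$. □

**Corollary 1 (Explicit rates).** *The following hold, and Algorithm 1 attains each of the rates.*

*(a) Equation (3) holds for all $K\ge2$ and all integers $C\ge0$. In particular, for $K\ge3$ and $3\le C\le e^{\sqrt K}$,*
$$\rho_K^*(C)=\Theta\left(\ln K\left(1+\frac{\ln C}{\ln\ln K+\ln\ln C}\right)\right).$$

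*(b) If $K\to\infty$ and $\mu\to\infty$, then $\rho_K^*(C)\sim\mu H(K/\mu)$. When also $\ln C=K^{o(1)}$, this is (4).*

*(c) If $K\to\infty$ and $C=(\ln K)^{a+o(1)}$ for a fixed non-integer $a>0$, then $\rho_K^*(C)\sim\lceil a\rceil\ln K$.*

*Proof.* Lemma 1(a) gives $G_K(m)\le G_K(sm)\le sG_K(m)$ for $s\ge1$. The sequence $\gamma_K$ is bounded, so both arguments of $G_K$ in Theorem 3(b) are $\Theta(1+\mu)$. Part (a) then follows from Lemma 1(a) and (b). In (b), both arguments are $(1+o(1))\mu$. In (c), we have $\mu\to a$, so both arguments eventually equal $\lceil a\rceil$. □

No lower bound of this size can hold at a prescribed budget for all learners, since a learner may be tuned to that budget. It does hold at every budget for any learner that is within polylogarithmic factors of optimal throughout. This includes every learner satisfying (1).

**Corollary 2 (Optimality at every budget).** *Let $a\ge1$, and suppose that a learner satisfies $\mathsf{risk}(c)\le(c+1)\big(eh(1+\ln(c+1))\big)^a$ for all integers $c\ge0$. Then, for every integer $C\ge0$,*
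$$\mathsf{risk}(C)\ge\frac{(C+1)\,G_K(1+\mu)}{12(a+2)}.$$

*Proof.* Apply Theorem 2 with $\rho=e^{a\Lambda}$, $\delta=1/2$ and $m=1+\lfloor\mu/(a+1)\rfloor$. Its condition holds because $e^\Lambda\ge3$ implies $1+2\rho\le e^{(a+1)\Lambda}$. Then use $G_K(m)-1\ge G_K(m)/3$, the inequality $(a+2)m\ge1+\mu$, and Lemma 1(a). □

### 3.4 Extension to non-realizable true losses

We now drop (A1). Let $L^*=\min_k\sum_t\ell_t[k]$, and define the *regret* as $\sum_t\langle p_t,\ell_t\rangle-L^*$. Theorem 1 is less useful here, because $\tilde L^*$ may be much larger than $C$.

Instead, we penalize an expert whenever its probability reaches a new maximum, at a price that grows exponentially with the peak mass. Write $\ln_+x=\ln\max\{1,x\}$.

> **Algorithm 2: EWA with peak penalties**
>
> **Input:** $K$, an initial price $\lambda\ge1$, and $\varepsilon\in(0,1]$.
>
> Set $\alpha=(1+\varepsilon)\ln K$ and $V_0=0$. Set $S_0[k]=0$ and $u_0[k]=1/K$ for all $k$. Write $U_t=\sum_ku_t[k]$.
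>
> For $t=1,2,\dots$:
> 1. Set $\eta_t=\sqrt{\ln K/(1+V_{t-1})}$ and $\lambda_t=\lambda(1+1/\alpha)^{U_{t-1}-1}$.
> 2. Play the distribution $p_t$ satisfying
> $$p_t[k]\propto e^{-\eta_t(\tilde L_{t-1}[k]+S_{t-1}[k]+s_t[k])},\qquad s_t[k]=\lambda_t\ln_+\frac{p_t[k]}{u_{t-1}[k]}.$$
> 3. Observe $\tilde\ell_t$. Set $S_t=S_{t-1}+s_t$, $u_t[k]=\max\{u_{t-1}[k],p_t[k]\}$ and $V_t=V_{t-1}+\langle p_t,\tilde\ell_t\rangle$.

Step 2 has a unique solution, which a one-dimensional search finds. This fact and the next theorem are proved in Appendix B.

**Theorem 4.** *On every instance satisfying (A2), the regret of Algorithm 2 is at most*
$$O\big(\sqrt{L^*\ln K}+\lambda\ln K+C\big)+C\big((1+\varepsilon)\ln K+1\big)\ln_+\frac{4C}{\varepsilon\lambda},$$
*where the implied constant is absolute. In particular, take $\varepsilon=1$.*

*(a) If $C$ is known, $\lambda=C+1$ gives regret $O(\sqrt{L^*\ln K}+(C+1)\ln K)$.*

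*(b) If $C$ is unknown, $\lambda=1$ gives regret $O(\sqrt{L^*\ln K}+(C+1)\ln(e+C)\ln K)$.*

*Neither choice requires $L^*$ or $T$.*

Part (b) lacks the denominator gained in Theorem 3. The construction of Section 3.2, run with $q$ near zero instead of near one, shows that this is unavoidable.

**Theorem 5.** *Fix $c_0>0$ and $\theta\in(0,1)$. Let $K\to\infty$, and let $\lambda\ge1$ and the integer $C$ vary so that $C/\lambda\to\infty$ and $\ln(C/\lambda)=K^{o(1)}$. Suppose that a learner has regret at most $c_0(\sqrt{L^*\ln K}+\lambda\ln K)$ on all uncorrupted instances. Then, for all large $K$, there is an instance with budget $C$ and $L^*=O_\theta(C\ln K)$ on which its regret is at least*
$$\theta\,C\ln K\,\ln(C/\lambda).$$

On these instances, the bound of Theorem 4 is $(1+\varepsilon+o(1))\,C\ln K\ln(C/\lambda)$. The leading constants therefore match as $\varepsilon\to0$ and $\theta\to1$.

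*Proof.* Let $\beta=(1+q^2)/(1-q)$. Since $q(1-q)/\ln\beta\to1$ as $q\to0$, we can fix $q\in(0,1/2]$ for which this ratio exceeds $\theta$. By the AM–GM inequality, the learner's loss on an uncorrupted instance is at most
$$(1+q^2)L^*+R,\qquad R:=\left(c_0+\frac{c_0^2}{4q^2}\right)\lambda\ln K. \tag{15}$$
Let $m$ be the largest integer with $R\beta^{m-1}\le C\ln K$. Then $m\sim\ln(C/\lambda)/\ln\beta$. In particular, $1\le m\le K$ for large $K$, and $G_K(m)\sim m\ln K$.

Run the construction of Theorem 2 with these $m$ and $q$, and with $\delta=q$. Let $W_j\le N_j$ be the learner's noisy loss on the pressure rounds of phases $1,\dots,j$. Put
$$Q_j=R+(1+q^2)N_j-W_j.$$
We show by induction that phase $j$ ends and that $Q_j\le R\beta^j$.

Stop after any pressure round of phase $j$, and regard the noisy sequence as an uncorrupted instance. By (P1) and (15), the learner has lost at most $Q_{j-1}$ on the pressure rounds of this phase. Each of them costs more than $1-q$, so the phase ends. Moreover,
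$$Q_j-Q_{j-1}\le\left(\frac{1+q^2}{1-q}-1\right)(W_j-W_{j-1})\le(\beta-1)Q_{j-1},$$
which completes the induction.

Now take $\ell'$ as the true losses. Condition (A2) holds with budget $C$. The true loss of $k^*$ is $N_{m-1}\le Q_{m-1}/q^2\le C\ln K/q^2$. The learner loses at least $W_{m-1}$ on pressure rounds, and $N_{m-1}-W_{m-1}\le Q_{m-1}\le C\ln K$. By (P3), its regret is at least
$$q(1-q)(C+1)(G_K(m)-1)-C\ln K=\left(\frac{q(1-q)}{\ln\beta}+o(1)\right)C\ln K\ln\frac C\lambda.$$
The choice of $q$ completes the proof. □

## 4 Conclusion

With an unknown budget and a perfect expert, the optimal risk has order $(C+1)G_K(1+\mu)$, and FPL with a fixed schedule of rates attains it. This improves the bound of Anonymous (2026). It also gives a negative answer to the question, raised there and by Papagiannis et al. (2025), of whether $O(C\log K)$ is achievable. Without a perfect expert, the cost of corruption is additive, and adaptation costs a full factor $\log C$.

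Two finer questions remain. Theorem 3 does not determine the leading constant when $\mu$ tends to a positive integer, which is where the constant in Corollary 1(c) jumps. It also determines $\rho_K^*(C)$ only up to an absolute factor when $K$ is fixed.

## References

A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

I. Amir, I. Attias, T. Koren, R. Livni, and Y. Mansour. Prediction with corrupted expert advice. In *NeurIPS*, 2020.

Anonymous. Tight bounds for online learning with adversarially corrupted experts. Manuscript under review, 2026.

H. Asi, V. Feldman, S. Kale, T. Koren, M. Singhal, and K. Talwar. A few experts suffice: Near-optimal (private) online learning with limited subscriptions. arXiv:2612.28113, 2026.

P. Auer, N. Cesa-Bianchi, and C. Gentile. Adaptive and self-confident on-line learning algorithms. *Journal of Computer and System Sciences*, 64(1):48–75, 2002.

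N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020.

J. Hannan. Approximation to Bayes risk in repeated play. *Contributions to the Theory of Games*, 3:97–139, 1957.

M. Hutter and J. Poland. Adaptive online prediction by following the perturbed leader. *Journal of Machine Learning Research*, 6:639–660, 2005.

S. Ito. On optimal robustness to adversarial corruption in online decision problems. In *NeurIPS*, 2021.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3):291–307, 2005.

N. Papagiannis, W. Szpankowski, and C. Wu. Online learning with nasty experts. In *ISIT*, 2025.

J. Sima, N. Papagiannis, C. Wu, and W. Szpankowski. Tight bounds for online learning with adversarially corrupted experts and the limits of adaptive-rates EWA. Manuscript, 2026.

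## A Proof of Lemma 2

Define $\Psi(L)=\mathbb E\min_k(L[k]-Z_k/\eta)$. Since $\mathbb E\max_kZ_k=H(K)$,
$$\min_kL[k]-H(K)/\eta\le\Psi(L)\le\min_kL[k]. \tag{16}$$
The minimizer is almost surely unique, so dominated convergence gives $\nabla\Psi=P_\eta$.

Let $\ell\in[0,1]^K$ and $\tau\in[0,1]$, and replace $L$ by $L+\tau\ell$ in (6). The indicator and the product do not decrease, and $w_k$ is multiplied by at least $e^{-\eta\tau}$. Therefore $P_\eta(L+\tau\ell)\ge e^{-\eta\tau}P_\eta(L)$ in each coordinate. It follows that
$$\Psi(L+\ell)-\Psi(L)=\int_0^1\langle P_\eta(L+\tau\ell),\ell\rangle\,d\tau\ge\frac{1-e^{-\eta}}\eta\langle P_\eta(L),\ell\rangle\ge\frac{\langle P_\eta(L),\ell\rangle}{1+\eta}.$$
Sum this over $t\in I$ with $L=\tilde L_{t-1}$ and $\ell=\tilde\ell_t$. By (16), the total increase of $\Psi$ is at most $D+H(K)/\eta$. □

## B Proof of Theorem 4

**The update is well defined.** For a normalizing constant $c>0$, Step 2 requires
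$$p_t[k]\max\{1,p_t[k]/u_{t-1}[k]\}^{\eta_t\lambda_t}=c\,e^{-\eta_t(\tilde L_{t-1}[k]+S_{t-1}[k])}.$$
As a function of $p_t[k]$, the left side is a continuous increasing bijection of $(0,\infty)$. Each solution therefore increases continuously from $0$ to $\infty$ with $c$. Exactly one $c$ makes the solutions sum to one.

**Regret on penalized losses.** Let
$$\Phi_\eta(X)=-\frac1\eta\ln\Big(\frac1K\sum_ke^{-\eta X[k]}\Big).$$
This function is concave in $X$, and it is nonincreasing in $\eta$ by the power mean inequality. It satisfies $\Phi_\eta(0)=0$ and $\Phi_\eta(X)\le X[k]+\ln K/\eta$ for every $k$.

Write $X_t=\tilde L_t+S_t$, $Y_t=X_{t-1}+s_t$ and $v_t=\langle p_t,\tilde\ell_t\rangle$. Step 2 says that $p_t=\nabla\Phi_{\eta_t}(Y_t)$, so concavity gives
$$\Phi_{\eta_t}(Y_t)-\Phi_{\eta_t}(X_{t-1})\ge\langle p_t,s_t\rangle.$$
The inequalities $-\ln x\ge1-x$ for $x>0$ and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
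$$\Phi_{\eta_t}(X_t)-\Phi_{\eta_t}(Y_t)=-\frac1{\eta_t}\ln\sum_kp_t[k]e^{-\eta_t\tilde\ell_t[k]}\ge v_t-\frac{\eta_tv_t}2.$$
The rates $\eta_t$ are nonincreasing. The left sides of these two displays therefore sum over $t$ to at most $\Phi_{\eta_T}(X_T)$.

Since $1+V_{t-1}\ge V_t$, we have $\eta_tv_t/2\le\sqrt{\ln K}\,(\sqrt{V_t}-\sqrt{V_{t-1}})$. Hence, for every $k$,
$$V_T+\sum_t\langle p_t,s_t\rangle\le\tilde L_T[k]+S_T[k]+2\sqrt{(1+V_T)\ln K}. \tag{17}$$

**Comparing the penalties.** Let $\lambda'=\lambda_{T+1}\ge\lambda$. We have $s_t[k]=\lambda_t\ln(u_t[k]/u_{t-1}[k])$, and the prices $\lambda_t$ are nondecreasing. Thus $S_T[k]\le\lambda'\ln K$.

Put $\Delta_t=U_t-U_{t-1}\in[0,1]$. Whenever $s_t[k]>0$, we have $p_t[k]=u_t[k]$. Consequently,
$$\langle p_t,s_t\rangle=\lambda_t\sum_ku_t[k]\ln\frac{u_t[k]}{u_{t-1}[k]}\ge\lambda_t\Delta_t\ge\alpha(\lambda_{t+1}-\lambda_t).$$
The last step uses $(1+1/\alpha)^{\Delta_t}\le1+\Delta_t/\alpha$. Substituting into (17) yields
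$$V_T-\tilde L_T[k]\le2\sqrt{(1+V_T)\ln K}+\lambda\ln K-\varepsilon(\lambda'-\lambda)\ln K. \tag{18}$$

Choose $k$ with true loss $L^*$, so that $\tilde L_T[k]\le L^*+C$. Drop the last term of (18) and use $2\sqrt{(1+V_T)\ln K}\le(1+V_T)/2+2\ln K$. This gives $1+V_T=O(L^*+C+\lambda\ln K)$. Inserting this estimate under the square root in (18), we obtain
$$V_T-L^*\le O\big(\sqrt{L^*\ln K}+\lambda\ln K+C\big)-\varepsilon(\lambda'-\lambda)\ln K. \tag{19}$$

**Returning to true losses.** Let $x=\lambda'/\lambda\ge1$. The peak mass is at most
$$U_T=1+\frac{\ln x}{\ln(1+1/\alpha)}\le1+(\alpha+1)\ln x.$$
By (5) and (19), the regret is at most
$$O\big(\sqrt{L^*\ln K}+\lambda\ln K+C\big)+C(\alpha+1)\ln x-\varepsilon\lambda(x-1)\ln K.$$
For $a\ge0$, $b>0$ and $x\ge1$, maximizing over $x$ shows that $a\ln x-b(x-1)\le a\ln_+(a/b)$. Apply this with $a=C(\alpha+1)$ and $b=\varepsilon\lambda\ln K$. Since $\alpha+1\le4\ln K$ for $K\ge2$, we have $a/b\le4C/(\varepsilon\lambda)$, which proves the theorem. □
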